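\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\co}{\operatorname{co}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Factor-Two Hardness Threshold for a Drift-Free\\ Time-Optimal Bilevel Sweeping Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the maximum principle of Pereira and Khalil, for a time-optimal bilevel sweeping control problem with a \emph{truncated normal cone}, can be developed into a sufficient condition or a solution method. We take the simplest data: no drift, one exit point, and compact convex control sets with the origin in their interiors. A straight path, obtained from one convex program, is then within a factor two of the minimum time. We prove that, when the dimension is part of the input, every smaller constant factor is NP-hard to attain, even if one control set is a ball and the other is a parallelotope. Without any complexity assumption, a method that learns a general upper level control set by maximizing the Hamiltonian needs, in the worst case, exponentially many maximizations in the dimension to attain such a factor. We also construct planar instances with strong local minimizers that are slower than the optimum by any prescribed factor.
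\end{abstract}

\section{Introduction}

In this article, we measure the gap between necessary and sufficient conditions for the time-optimal bilevel sweeping control problem of Pereira and Khalil \cite{PK}. Their problem models the evacuation of a structured crowd. They present a maximum principle in Gamkrelidze's form, chosen partly for its use in indirect numerical methods, and \cite{CKMNP} treats several groups. A natural next step is to strengthen these conditions until they identify an optimal, or nearly optimal, solution. For drift-free data and a single exit point, we show that an efficient method can guarantee a factor two and, unless P $=$ NP, no smaller constant.

Sweeping processes go back to Moreau \cite{Moreau}. Maximum principles for controlled sweeping processes are proved in \cite{AC,dPFS}, among other works. Free final time is treated in \cite{BRB,CMNP}, and the minimum time function in \cite{CP}. These works use the full normal cone, whose reaction is as large as the state constraint requires. In \cite{PK} the reaction is bounded.

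To describe the model, let $B$ be the closed unit ball of $\R^n$. A coordinator translates the ball $Q_1=R_1B$ along a path $y$ inside $Q=q_0+RB$, towards an exit $E\subset\partial Q$. Here $R>R_1$ and $Q_1+y_0\subset Q$. A representative member $x$ of the group must stay in $Q_1+y$. The upper level problem is
\begin{align*}
(P_H)\quad &\text{Minimize } T\\
\text{subject to }\ &\dot y=v\in V,\quad y(0)=y_0,\quad y(T)\in\bar E:=\partial[(E+R_1B)\cap Q],\\
&Q_1+y(t)\subset Q\ \text{ on }[0,T],\quad\text{and } (P_L(T,y))\text{ has a solution}.
\end{align*}
The lower level problem, in which $x(0)$ is free in $Q_1+y_0$, is
\begin{align*}
(P_L(T,y))\quad &\text{Minimize } \int_0^T(|u|^2+u_0^2)\,dt\\
\text{subject to }\ &\dot x=f(x,u)+\frac{M}{R_1}u_0(y-x),\quad u\in U,\quad u_0\in[0,1],\\
&|y-x|\le R_1\ \text{ on }[0,T],\quad u_0=0\ \text{ where } |y-x|<R_1 .
\end{align*}
The term containing $u_0$ represents the normal cone truncated at the level $M>0$. It lets the boundary of the moving ball push $x$ with speed at most $M$.

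\begin{remark}
Suppose that $f(x,u)=u$, that $U$ and $V$ are compact, convex and contain the origin, and that $E$ is a point. With the full normal cone every path $y$ can be followed, so a straight path is optimal. With $M=0$ a straight path is again optimal, by the argument of Section \ref{s:straight}. The lower bounds below are therefore caused by the truncation.
\end{remark}

Bilevel programs are known to be hard \cite{Jeroslow,BLPV}, because the upper level depends on which solution the lower level selects. That mechanism is absent here, since the upper level cost is $T$. Minimum-time motion of two robots is NP-hard among obstacles \cite{ABHSS}, whereas all our constraint sets are convex. We know of no earlier approximation guarantee or complexity lower bound for $(P_H)$.

We borrow three ideas from the study of norm maximization on convex bodies. Its NP-hardness on parallelotopes is due to Bodlaender, Gritzmann, Klee and van Leeuwen \cite{BGKL}. Its hardness within constant factors on polytopes is due to Brieden \cite{Brieden}, following Bellare and Rogaway \cite{BR}. Hiding a random spike on a ball is a standard device for oracle bounds, see \cite{BGKKLS}. We prove the versions that we need. The main new step is a construction that turns an arbitrarily small excess of norm into a factor of almost two in the exit time.

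Section \ref{s:main} contains the assumptions and the main theorem. Section \ref{s:proof} proves it, with three auxiliary proofs deferred to the Appendix. Section \ref{s:concl} lists open questions.

\medskip
\noindent\textbf{Notation.} We write $z=y-x$, $s^+=\max\{s,0\}$, and $\co$ for the convex hull. A \emph{feasible process} satisfies the dynamics and the state, control and endpoint constraints of both levels. Its pair $(T,y)$ is a \emph{plan}. Its \emph{contact set} is $I=\{t:|z(t)|=R_1\}$, of Lebesgue measure $|I|$. The optimal value of $(P_H)$ is $T^*$.

\section{Main Theorem}\label{s:main}

By an \emph{instance} we mean data that satisfy the following assumptions.
\begin{itemize}
\item[A1] $f(x,u)=u$, and $U,V\subset\R^n$ are compact convex sets with the origin in their interiors.
\item[A2] $E$ is a single point.
\item[A3] $MB$ lies in the interior of $U-V$.
\end{itemize}
By A2, exactly one point $y\in\bar E$ satisfies $Q_1+y\subset Q$. We write it as $y_0+d$ and assume $d\ne0$.

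\begin{remark}
Every instance satisfies the hypotheses H1--H6 of \cite{PK}. Assumption A1 gives H1--H4. Hypothesis H5 requires $\overline m<M<\overline M$. Here $\overline m<0$ by A1, while $\overline M$ is a minimum of the support function of $U-V$ over unit vectors and exceeds $M$ by A3. Hypothesis H6 requires a feasible process, and an optimum that is not isolated. The former is built in Section \ref{s:straight}. The latter holds because $(x(\sigma t),y(\sigma t))$, $0<\sigma<1$, is feasible whenever $(x,y)$ is.
\end{remark}

\begin{proposition}\label{p:compact}
Fix an instance. Every sequence of feasible processes with bounded durations has a subsequence whose durations converge and whose states, extended by constants, converge uniformly to those of a feasible process. Moreover, $(P_L(T,y))$ has a solution for every plan $(T,y)$.
\end{proposition}

Thus $T^*$ is the least duration of a feasible process. We compare it with the value of the convex program
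\begin{equation}\label{Tc}
T_c:=\min\{T\ge 0:\ d\in TV,\ \ d\in T(U+MB)+2R_1B\}.
\end{equation}

\begin{definition}[Estimates]
An \emph{estimate within the factor} $\alpha$ is a number in $[T^*,\alpha T^*]$. In statements about polynomial time and NP-hardness, the data are rational, $n$ is part of the input, $U$ is a Euclidean ball centered at the origin, and $V$ is a polytope given by linear inequalities.
\end{definition}

The Hamilton--Pontryagin function of \cite{PK} is affine in $v$. Maximizing it over $V$ is therefore an operation of the following kind.

\begin{definition}[Evaluations]
An \emph{evaluation} takes $p\in\R^n$ and returns an arbitrary maximizer of $\langle p,\cdot\rangle$ on $V$. An \emph{evaluation method} may be adaptive and randomized, and has unlimited computing power. It knows all data except $V$, together with radii $r,r'$ such that $rB\subset V\subset r'B$. It learns about $V$ only through evaluations. We call $r'/r$ the \emph{condition number}.
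\end{definition}

\begin{definition}[Strong Local Minimizer]
A plan $(\bar T,\bar y)$ is a \emph{strong local minimizer} if $T\ge\bar T$ for every plan $(T,y)$ whose path $y([0,T])$ is close enough to $\bar y([0,\bar T])$ in the Hausdorff distance.
\end{definition}

Such a plan, together with any optimal lower level response, is also a local minimizer for the uniform topology on states.

\begin{theorem}\label{t:main}
The following statements hold for instances satisfying A1--A3.
\begin{enumerate}
\item \emph{Straight plans.} Some plan along the segment from $y_0$ to $y_0+d$ has a duration $T_s$ with
\begin{equation}\label{upper}
T_c\le T^*\le T_s\le T_c+\frac{2R_1T_c}{2R_1+MT_c}<\min\Big\{2T_c,\ T_c+\frac{2R_1}{M}\Big\}.
\end{equation}
An estimate within the factor $2$ can be computed in polynomial time.

\item \emph{Sharpness.} For every $\varepsilon\in(0,1)$, it is NP-hard to compute an estimate within the factor $2-\varepsilon$, even if $V$ is a parallelotope. The same holds for the factor $2-2^{-n}$.

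\item \emph{Number of evaluations.} There is an absolute constant $C$ with the following property. Let $n\ge5$, $\varepsilon\in(0,1)$ and $\kappa\ge C\varepsilon^{-7}$. Suppose that an evaluation method returns an estimate within the factor $2-\varepsilon$, with probability at least $2/3$, on every instance in $\R^n$ of condition number at most $\kappa$. Then its worst-case number of evaluations is at least
\[
\tfrac13\,(\varepsilon^7\kappa/C)^{(n-4)/8}.
\]

\item \emph{Local minimizers.} For every $K>0$, some instance in the plane has a strong local minimizer of duration greater than $KT^*$.

\item \emph{Distant exits.} Fix $R_1=M=1$, $U=2B$ and a rational $D\ge3$. It is NP-hard to compute $T^*$ with absolute error at most $10^{-6}$, even if $|d|=D$ and $V=-V$.
\end{enumerate}
\end{theorem}

By statement 4, a condition that is necessary for strong local optimality, of whatever order, gives no bound on the ratio $T/T^*$. Statement 2 also restricts conditions of a global nature.

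\begin{corollary}\label{c:cert}
Let $\varepsilon\in(0,1)$. Suppose that a polynomial-time verifier accepts only true claims of the form $T^*\ge L$. Suppose also that every instance as in statement 2 has an accepted claim with $L\ge T^*/(2-\varepsilon)$, the claim and its certificate being of polynomial length. Then $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{remark}
The instances used for statements 2--4 have a small $M$, and $|d|$ close to $2R_1$. By \eqref{upper}, a ratio $T_s/T^*$ close to two can occur only if $MT_c/R_1$ is small. Statement 5 covers exits at any distance $D\ge 3$ and reversible motion. After a change of units, it shows that the additive error $2R_1/M$ in \eqref{upper} has the best order attainable in polynomial time, unless P $=$ NP.
\end{remark}

\begin{remark}
For fixed $\varepsilon$ and large $\kappa$, statement 3 is sharp up to a constant factor in the exponent. Given $\eta\in(0,1)$, evaluate on a net of the unit sphere of mesh $\eta/(4\kappa)$, with at most $(12\kappa/\eta)^n$ points. Comparing support functions, the convex hull $V'$ of the answers satisfies $(1-\eta/2)V\subset V'\subset V$. Slowing down an optimal process shows that the minimum time for $V'$ is an estimate within the factor $1+\eta$.
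\end{remark}

\section{Proof of the Main Theorem}\label{s:proof}

There are five steps.
\begin{itemize}
\item[Step 1.] Averaging gives $T_c\le T^*$. A process that first lets the ball slide past $x$ and then pushes $x$ gives the upper bound.
\item[Step 2.] We build instances with two tasks, each taking about one unit of time: pushing $x$, and advancing one slow coordinate of $y$. Whether they can be done simultaneously depends on whether a certain convex body protrudes from the unit ball.
\item[Step 3.] We encode in this body either a graph or a random direction. This proves statements 2 and 3.
\item[Step 4.] We construct a long planar detour. Cutting it slightly saves a time of second order, but loses contact for a time of first order.
\item[Step 5.] We show that fast sideways motion saves a fixed amount of time, however distant the exit is.
\end{itemize}

Scaling lengths and times by the same factor, we take $R_1=1$. All examples are placed as follows. Given a unit vector $w$ and numbers $R\ge D>2$, put
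\begin{equation}\label{place}
y_0=0,\qquad q_0=(D+1-R)w,\qquad E=\{(D+1)w\},\qquad\text{so that } d=Dw.
\end{equation}
Since $|z|\le1$, the constraint $Q_1+y\subset Q$ holds whenever $|x-q_0|\le R-2$. In particular, it holds whenever $x$ is on the segment from $w$ to $(D-1)w$. Every feasible process satisfies
\begin{equation}\label{balance}
d=x(T)-x(0)+z(T)-z(0).
\end{equation}

\subsection{Straight Plans}\label{s:straight}

For a feasible process, convexity gives $d\in TV$ and $x(T)-x(0)\in T(U+MB)$. With \eqref{balance}, this proves $T_c\le T^*$.

Now let $T=T_c$. Choose $\bar v\in V$ and $\bar u\in U$ with $d=T\bar v$ and $L:=|d-T\bar u|\le 2+MT$. If $L\le2$, start from $z(0)=-(d-T\bar u)/2$ and use the controls $\bar u,\bar v$ with $u_0=0$. This takes the time $T$.

If $L>2$, let $e=(d-T\bar u)/L$ and start from $z(0)=-e$. The same controls lead to $z=e$ at the time $2T/L$. From then on, use the controls $\sigma\bar u,\sigma\bar v$, where $\sigma=\min\{1,MT/L\}$, and the reaction $Mu_0=\sigma L/T\le M$. This keeps $z=e$. The point $y$ moves along a segment, so $Q_1+y\subset Q$ by convexity. It reaches $y_0+d$ at the time $T$ if $L\le MT$, and otherwise at the time
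\[
\frac{2T}{L}+\frac{L-2}{M}.
\]
This expression is convex in $L$. It equals $T$ at $L=\max\{2,MT\}$, and $T+2T/(2+MT)$ at $L=2+MT$. Hence \eqref{upper} holds.

If $U=\delta B$ and $V=\{v:\langle a_i,v\rangle\le1\text{ for all }i\}$, then
\[
T_c=\max\Big\{\max_i\langle a_i,d\rangle,\ \frac{|d|-2}{\delta+M}\Big\}.
\]
Every number between $T_c+2T_c/(2+MT_c)$ and $2T_c$ is an estimate within the factor $2$. This interval has length $MT_c^2/(2+MT_c)$, so polynomially many digits of $|d|$ suffice to find a rational point in it. Statement 1 follows.

\subsection{A Dichotomy for the Minimum Time}\label{s:dich}

Let $\C\subset\R^m$ be a closed convex cone containing no line, and let $e$ be a unit vector in its interior. Write
\[
[\xi,\xi']_\C=(\xi+\C)\cap(\xi'-\C),\qquad S=[-e,e]_\C .
\]
The set $S$ is compact, convex and symmetric. For $s<s'$,
\begin{equation}\label{interval}
[se,s'e]_\C=\tfrac12(s+s')e+\tfrac12(s'-s)S.
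\end{equation}
Fix $\tau\in(0,1/12]$ and $\gamma\in(0,1/2]$ with $\gamma B\subset S$. With $s=\tau/2$ and $r=\gamma\tau/16$, put
\[
(a,h,\ell)=\frac{(1-s^2-r^2,\ 2r,\ 2s)}{1+s^2+r^2},\qquad
M=\Big(\frac{\tau h^2}{20}\Big)^2,\qquad \theta=\frac M\gamma .
\]
These numbers are rational if $\tau$ and $\gamma$ are, and
\[
a^2+h^2+\ell^2=1,\qquad \frac\tau2\le\ell\le\tau,\qquad h=\frac{\gamma\ell}8,\qquad M\le\theta\le\sqrt M\le\tau h\le10^{-2}.
\]
In $\R^n=\R\times\R\times\R^m$, use the placement \eqref{place} with $w=(a,h,\ell e)$ and $D=2+M$. Define
\begin{equation}\label{data}
U=3\tau MB,\qquad V=[-\theta,3/\tau]\times[-\theta,2h+\theta]\times[-\theta e,(3/\tau)e]_\C .
\end{equation}
Since $MB\subset\theta S$ in $\R^m$, we have
\begin{equation}\label{thick}
V_0+MB\subset V,\qquad\text{where } V_0=[0,2/\tau]\times[0,2h]\times[0,(2/\tau)e]_\C .
\end{equation}
In particular $MB\subset V$, so A1--A3 hold.

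\begin{proposition}\label{p:dich}
For the instance \eqref{data}:
\begin{itemize}
\item[(a)] if $S\subset B$, then $T^*\ge2-8\tau$;
\item[(b)] if $S$ contains a point of squared norm at least $1+\gamma$, then $T^*\le1+2\tau$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Consider a feasible process with $T\le2$. We bound the time in contact and the time out of contact separately.

By \eqref{balance}, $\langle x(T)-x(0),w\rangle\ge M$. Hence $M\le3\tau MT+M|I|$, and so
\begin{equation}\label{contact}
|I|\ge1-6\tau .
\end{equation}

Next, $x$ stays near $w$. Indeed, $|\dot x|\le2M$ gives $|x(t)-x(0)|\le4M$. Since $x(0)=-z(0)$, equation \eqref{balance} gives $\langle x(0),w\rangle\ge1-3M$. As $|x(0)|\le1$, we get $|x(0)-w|^2\le6M$, and thus $|x(t)-w|\le3\sqrt M$. Therefore
\begin{equation}\label{far}
|y(t)-w|^2\ge1-6\sqrt M\qquad\text{for } t\in I.
\end{equation}

The control satisfies $v_1\ge-\theta$ and $v_3+\theta e\in\C$. Integrating over $[0,t]$ and over $[t,T]$, we obtain
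\[
|y_1(t)-a|\le a+3\theta,\qquad y_3(t)-\ell e\in(\ell+3\theta)S\subset(\ell+3\theta)B .
\]
Consequently $|y-w|^2\le a^2+\ell^2+14\theta+(y_2-h)^2$. With \eqref{far}, this yields
\[
(y_2(t)-h)^2\ge h^2-20\sqrt M=(1-\tau)h^2\qquad\text{for }t\in I.
\]
So there is no contact while $|y_2-h|<(1-\tau)h$. But $y_2$ goes from $0$ to $(2+M)h$, and $\dot y_2\le2h(1+\tau)$. Crossing this interval takes a time of at least $(1-\tau)/(1+\tau)\ge1-2\tau$. Adding \eqref{contact} gives $T\ge2-8\tau$.

(b) Choose $\omega\in S$ with $|\omega|^2=1+\gamma$. Then $e\pm\omega\in[0,2e]_\C$ and $|e-\omega|^2\le5$. We define an arc $\zeta$ of the unit sphere, for $t\in[0,1]$, by
\[
\zeta_2=h(2t-1),\qquad \zeta_3=\ell\omega+ht(e-\omega),\qquad \zeta_1=\big(1-\zeta_2^2-|\zeta_3|^2\big)^{1/2}.
\]
With $\sigma=ht/\ell\in[0,\gamma/8]$, we have $|\zeta_3|^2=\ell^2g(\sigma)$, where
\[
g(\sigma)=1+(1-\sigma)\big(\gamma-\sigma|e-\omega|^2\big)\ge1,\qquad
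g'(\sigma)=-\gamma-(1-2\sigma)|e-\omega|^2\in[-6,-\gamma].
\]
Since $h\ell\gamma=8h^2$, it follows that
\[
\frac{d}{dt}\zeta_1^2=-h\ell g'(\sigma)-4h^2(2t-1)\in[4h^2,1].
\]
Also $\zeta_1(0)^2=a^2-\gamma\ell^2\ge1/4$ and $\zeta_1(1)^2\le a^2$. Hence $0\le\dot\zeta_1\le1$, and $\dot\zeta\in V_0$. Moreover,
\[
|\zeta-w|^2\le\ell^4+4h^2+5\ell^2\le9\tau^2 .
\]
Finally, both vectors
\[
\zeta(0)+w=\big(\zeta_1(0)+a,\ 0,\ \ell(e+\omega)\big),\qquad
w-\zeta(1)=\big(a-\zeta_1(1),\ 0,\ (\ell-h)(e-\omega)\big)
\]
belong to $\tau V_0$.

The process has three phases.
\begin{itemize}
\item For a time $\tau$, the point $x$ rests at $w$, and $z$ moves uniformly from $-w$ to $\zeta(0)$.
\item For a time $1$, $z$ follows $\zeta$, with $u_0=1$ and $u=M(w-\zeta)\in U$. Thus $\dot x=Mw$.
\item For a time $\tau$, the point $x$ rests at $(1+M)w$, and $z$ moves uniformly from $\zeta(1)$ to $w$.
\end{itemize}
Throughout, $|z|\le1$, and $\dot y=\dot z+\dot x\in V$ by \eqref{thick}. The point $x$ stays on the segment from $w$ to $(D-1)w$, and $y$ goes from $0$ to $d$. The process is feasible, and its duration is $1+2\tau$.
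\end{proof}

\subsection{NP-Hardness and the Number of Evaluations}\label{s:hard}

We have $(2-12\tau)(1+2\tau)<2-8\tau$. If $\tau\le\varepsilon/12$, an estimate within the factor $2-\varepsilon$ therefore distinguishes the two cases of Proposition \ref{p:dich}.

\begin{proposition}\label{p:clique}
From a graph and an integer $k\ge2$ not exceeding its number of vertices, one can compute in polynomial time an integer $m\ge4$ and an invertible rational $m\times m$ matrix $G$ with the following properties. The vector $e=G(1,\dots,1)^\top$ has norm one, and $S=G[-1,1]^m$ contains $m^{-10}B$. If the graph has no clique of size $k$, then $S\subset B$. Otherwise, $S$ contains a point of squared norm at least $1+m^{-10}$.
\end{proposition}

Take $\C=G\R^m_+$ and $\gamma=m^{-10}$. Then $S=[-e,e]_\C$, and the set $V$ in \eqref{data} is a parallelotope. The instance is computed in time polynomial in $m$ and in the binary length of $\tau$. This permits both a fixed rational $\tau\le\varepsilon/12$ and $\tau=2^{-n}/12$. Since the clique problem is NP-complete \cite{Karp}, statement 2 follows.

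Under the hypotheses of Corollary \ref{c:cert}, the graph has no clique of size $k$ exactly when some claim with $L>1+2\tau$ has an accepted certificate of polynomial length. This proves the corollary.

For statement 3, put $m=n-2$ and $\tau=\varepsilon/12$, and fix a unit vector $e\in\R^m$. If $P$ is a symmetric convex body in $e^\perp$, the cone generated by $e+P$ has $S=\co(P\cup\{\pm e\})$. Let $\omega$ be uniformly distributed on the sphere of radius $\sqrt{1+\gamma}$ in $e^\perp$, and consider
\[
P_0=B\cap e^\perp,\qquad P_\omega=\co(P_0\cup\{\pm\omega\}).
\]
In both cases $\frac12B\subset S$. The first falls under (a), and the second under (b). The two instances differ only in their upper level control sets $V^0\subset V^\omega$. Both sets lie between $MB$ and $(6/\tau)B$. Since $h\ge\gamma\tau/16$, the condition number is at most $C_0\varepsilon^{-7}\gamma^{-4}$, for an absolute constant $C_0$. We take $C=16C_0$ and $\gamma=(C_0\varepsilon^{-7}/\kappa)^{1/4}\le1/2$.

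Given $p=(p_1,p_2,p_3)$, let $p'$ be the projection of $p_3$ on $e^\perp$. If $|\langle p',\omega\rangle|\le|p'|$, then \eqref{interval} shows that a maximizer on $V^0$ is also a maximizer on $V^\omega$. In that case we let the two evaluations return the same point. Otherwise, the sine of the angle between $\omega$ and $p'$ is less than $\sqrt\gamma$. Since $\dim e^\perp=n-3$, this event has probability at most
\[
\frac{\int_0^{\sqrt\gamma}s^{n-5}(1-s^2)^{-1/2}\,ds}{\int_0^1s^{n-5}(1-s^2)^{-1/2}\,ds}\le\gamma^{(n-4)/2}.
\]
The inequality follows by substituting $s=\sqrt\gamma\,t$ in the numerator.

Run a method that makes at most $q$ evaluations on both instances, with the same random choices. Its queries on $V^0$ are independent of $\omega$, so the two runs differ with probability at most $q\gamma^{(n-4)/2}$. Its output is at least $2-8\tau$ with probability at least $2/3$ on $V^0$, and at most $1/3$ on $V^\omega$. Hence $q\ge\frac13\gamma^{-(n-4)/2}$, which proves statement 3.

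\subsection{Slow Local Minimizers in the Plane}\label{s:local}

Fix $\phi\in(0,1/2]$. Put $w=(\cos\phi,\sin\phi)$, $\Lambda(v)=\phi v_1+v_2^+$, and
\[
W=\{v\in\R^2:\ v_1\ge0,\ \ \Lambda(v)\le1,\ \ v_2\ge-\phi^{-1}\cot\phi\}.
\]
For small $M\in(0,1)$, use \eqref{place} with a fixed $R\ge3$ and
\[
D=2+2\phi M,\qquad U=M^2B,\qquad V=W+MB .
\]
Assumptions A1--A3 hold. Since $2w\in4\phi W$, we have $T_c\le4\phi$, and so $T^*<8\phi$. Choose $\alpha\in(0,\phi)$ so small that
\begin{equation}\label{barrier}
\beta:=2\phi\sin\alpha\,\sin(\phi-\alpha)-(1-\cos\alpha)>0 .
\end{equation}
We minimize the duration among the feasible processes that satisfy
\begin{equation}\label{high}
\max_t y_2(t)\ge\sin\phi+\cos\alpha .
\end{equation}
Each has duration at least $1/2$, because the right-hand side is at least $1$ and $\dot y_2\le2$. We show that, for small $M$, a minimizer exists and satisfies \eqref{high} strictly. Its plan is then a strong local minimizer of $(P_H)$, of duration greater than $T^*/(16\phi)$. As $\phi$ is arbitrary, this proves statement 4.

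\medskip
\noindent\emph{a) A reference path.} Let $\chi(z)=\langle z,w\rangle^+$ if $|z|=1$, and $\chi(z)=0$ otherwise. Put $w'=(-\sin\phi,\cos\phi)$. The path $\bar z$ follows the chord from $-w$ to $w'$, and then the unit circle clockwise, through $(0,1)$, to $w$. Both pieces are parametrized so that $\Lambda(\dot{\bar z})=1$, which gives $\dot{\bar z}\in W$. The circular piece takes the time $\phi(\sin\phi+\cos\phi)+1-\cos\phi<2\phi$. Finally, $\bar z$ rests at $w$ until the time $T_0$ at which $\int_0^{T_0}\chi(\bar z)\,dt=2\phi$.

Define
\[
\psi_1(s)=1-\chi\big(s,\sqrt{1-s^2}\big),\qquad \psi_2(s)=1-\chi\big(-\sqrt{1-s^2},s\big).
\]
Each equals $1$ on the range that the corresponding coordinate covers along the chord. Hence
\begin{equation}\label{T0}
T_0=2\phi+\int_0^{T_0}(1-\chi(\bar z))\Lambda(\dot{\bar z})\,dt
=2\phi+\phi\int_{-\cos\phi}^{\cos\phi}\psi_1\,ds+\int_{-\sin\phi}^1\psi_2\,ds .
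\end{equation}

To obtain a feasible process, prolong the rest by a fixed $\sigma>0$. Take $u=0$, with $u_0=0$ on the chord and $u_0=1$ afterwards. Determine $x$ backwards from its final value $(D-1)w$. Write $x(t)=(D-1)w-\xi(t)$, so that $|\xi|=O(M)$. During the rest, $\xi$ is a nonnegative multiple of $w$. Before it, $\langle\xi,w\rangle\ge\sigma M$. Thus $|x-q_0|=|(R-2)w-\xi|\le R-2$ for small $M$.

Also $\langle x(0),w\rangle=1-\sigma M$ and $x(0)=w+O(M)$, so $|x(0)|\le1$ for small $M$. We let the initial chord start at $-x(0)$ instead of $-w$, which changes its duration by $O(M)$. The resulting process is feasible and satisfies \eqref{high}. By Proposition \ref{p:compact}, a minimizer subject to \eqref{high} exists. Since $\sigma$ is arbitrary, its duration $T_M$ satisfies
\begin{equation}\label{limsup}
\limsup_{M\to0}T_M\le T_0 .
\end{equation}

\noindent\emph{b) The constraint \eqref{high} is inactive.} Suppose that minimizers satisfy \eqref{high} with equality along a sequence $M\to0$. Pass to a subsequence along which $T_M\to T$ and the states converge uniformly. The limit of $x$ is constant, and within distance $1$ of both $0$ and $2w$, so it equals $w$. The limit path $z$ therefore goes from $-w$ to $w$ in $B$, with $\dot z\in W$ and $\max z_2=\cos\alpha$.

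By \eqref{balance}, the minimizers satisfy $2\phi\le MT_M+\int\chi(z_M)\,dt$. The function $\chi$ is bounded and upper semicontinuous, so Fatou's lemma gives $\int_0^T\chi(z)\,dt\ge2\phi$. Hence
\begin{equation}\label{Tlim}
T\ge2\phi+\phi\int_0^T(1-\chi(z))\,\dot z_1\,dt+\int_0^T(1-\chi(z))\,\dot z_2^+\,dt .
\end{equation}

We always have $1-\chi(z)\ge\psi_1(z_1)$. When $|z_1|<\sin\alpha$, contact can occur only on the lower half of the circle, where $\langle z,w\rangle<0$. At such times $1-\chi(z)=1\ge\psi_1(z_1)+\sin(\phi-\alpha)$. Since $\dot z_1\ge0$, the first integral in \eqref{Tlim} is at least
\[
\int_{-\cos\phi}^{\cos\phi}\psi_1\,ds+2\sin\alpha\,\sin(\phi-\alpha).
\]

Choose $t_0$ with $z_2(t_0)=\cos\alpha$. For $t\le t_0$ we have $z_1(t)\le z_1(t_0)\le\sin\alpha$. Any contact before $t_0$ at a height in $[-\sin\phi,\cos\alpha)$ is thus on the left half of the circle. So $1-\chi(z)\ge\psi_2(z_2)$ at these times and heights. All these heights are crossed before $t_0$, and the second integral in \eqref{Tlim} is at least
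\[
\int_{-\sin\phi}^{\cos\alpha}\psi_2\,ds\ge\int_{-\sin\phi}^1\psi_2\,ds-(1-\cos\alpha).
\]
By \eqref{barrier} and \eqref{T0}, we get $T\ge T_0+\beta$. This contradicts \eqref{limsup}.

\subsection{Distant Exits and Symmetric Control Sets}\label{s:far}

Here we need a larger gap in the norm.

\begin{proposition}\label{p:gap}
For each integer $L\ge2$, it is NP-hard to distinguish the following two cases for a polytope $P=-P$ with nonempty interior, given by rational inequalities: $P\subset B$, or $P$ contains a vector of norm $L$.
\end{proposition}

Take $b=10^4$, $L=7b$ and $V=[-b-2,b+2]\times P$. Use \eqref{place} with $w=(1,0)$, and write $z=(c,\zeta)$ with $c\in\R$. Assumption A3 holds because $U=2B$ and $M=1$.

Suppose first that $P\subset B$. Let $\eta=1/50$. Put $\psi(c)=1-\eta$ for $c\le1-\eta$, and $\psi(c)=0$ otherwise. We claim that every feasible process satisfies
\begin{equation}\label{calib}
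\dot x_1+\psi(c)\,\dot c/b\le3\qquad\text{a.e.}
\end{equation}
There are three cases.
\begin{itemize}
\item If $c>1-\eta$, the claim follows from $|\dot x|\le3$.
\item At almost every contact time with $\eta\le c\le1-\eta$, we have $c\dot c=-\langle\zeta,\dot\zeta\rangle\le4$. Thus $\dot c\le4/\eta=b\eta$, while $\dot x_1\le2+c\le3-\eta$.
\item At the remaining times, $\dot x_1\le2+\eta$ and $\dot c\le b+2-\dot x_1$. The left-hand side of \eqref{calib} is then at most $2+\eta+(1-\eta)$.
\end{itemize}
Integrating \eqref{calib} and using \eqref{balance}, we obtain
\begin{equation}\label{no}
3T\ge D-\int_{c(0)}^{c(T)}\Big(1-\frac{\psi}{b}\Big)dc\ge D-2+\frac{(1-\eta)(2-\eta)}{b}\ge D-2+\frac{1.94}{b}.
\end{equation}

Suppose now that $L\omega\in P$ with $|\omega|=1$. Let $c$ increase from $-1$ to $1$ at the rate $b-1$, and put $\zeta=g(c)\omega$. Here $g$ is continuous, equals $\sqrt{1-c^2}$ on $[13/20,19/20]$, is affine on the two remaining intervals, and vanishes at $\pm1$. Then $|z|\le1$ and $|g'|\le7$, so $\dot\zeta\in P$.

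Start with $x(0)=w$. While $c\in[13/20,19/20]$, take $u_0=1$ and $u=\frac52w-z$. This is allowed because $|u|^2=29/4-5c\le4$, and it gives $\dot x=\frac52w$. On the other two intervals, take $u_0=0$ and $u=2w$. In all cases $\dot y\in V$. When $c$ reaches $1$ we have $y_1<3\le D$, and we continue with $z=w$, $u=2w$, $u_0=1$ and $v=3w$ up to the exit. This process is feasible, and
\begin{equation}\label{yes}
3T=D-2+\int_0^T(3-\dot x_1)\,dt=D-2+\frac{1.85}{b-1}\le D-2+\frac{1.86}{b}.
\end{equation}
The bounds on $T$ in \eqref{no} and \eqref{yes} differ by more than $2\cdot10^{-6}$. Statement 5 follows from Proposition \ref{p:gap}, and Theorem \ref{t:main} is proved. \qed

\section{Conclusions}\label{s:concl}

For drift-free data and one exit point, the problem of \cite{PK} reduces to a convex program when the reaction is absent or unbounded. With a truncated reaction, a straight path still comes within a factor two of the minimum time. Unless P $=$ NP, no polynomial-time method guarantees a smaller constant in all dimensions. Strong local optimality guarantees no constant at all, already in the plane.

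Several questions remain open. We have not determined the best factor for symmetric control sets, nor the best constant in the additive error for distant exits. Our NP-hardness results use an unbounded dimension, and the complexity of the planar problem with a polygonal control set is not settled here.

\appendix
\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{p:compact}.}
Extend the processes to a common interval by zero controls. The states are uniformly bounded and uniformly Lipschitz. Along a subsequence, the durations converge, the states converge uniformly, and $(u,u_0,v)$ converges weakly in $L_2$. The dynamics are affine in the controls and the control sets are closed and convex, so the dynamics and the control constraints pass to the limit. So do the state and endpoint constraints. The condition on the support of $u_0$ is equivalent to $\int u_0(R_1^2-|z|^2)\,dt=0$, which also passes to the limit.

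For a fixed plan, apply this argument to a minimizing sequence of $(P_L(T,y))$. Its cost is weakly lower semicontinuous, so the limit is a solution. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{p:clique}.}
After adding isolated vertices, we may assume that the vertices are $1,\dots,m-1$, where $m\ge4$ is a perfect square. For distinct $i,j<m$, put $A_{ij}=2$ if $i$ and $j$ are adjacent, and $A_{ij}=-m^2$ otherwise. Put $A_{ii}=3-2k$ for $i<m$. Complete $A$ by a last row and column so that it is symmetric and $A\mathbf 1=0$, where $\mathbf 1=(1,\dots,1)^\top$. The absolute row sums are at most $2m^4$, so $\|A\|\le2m^4$. Define
\[
G=m^{-1/2}(\mathrm{Id}+\eta A),\qquad \eta=m^{-9}.
\]
Then $|G\mathbf 1|=1$. Since $\|\eta A\|\le1/2$, the matrix $G$ is invertible, and $S\supset(2\sqrt m)^{-1}B\supset m^{-10}B$.

The norm attains its maximum on $S$ at a vertex $G\xi$. Up to sign, $\xi=\mathbf 1-2\cdot\mathbf 1_J$, where $\mathbf 1_J$ is the indicator vector of a set $J\subset\{1,\dots,m-1\}$. With $q(J)=\mathbf 1_J^\top A\mathbf 1_J$, we have
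\[
m|G\xi|^2=m+8\eta\,q(J)+\eta^2|A\xi|^2,\qquad 0\le\eta^2|A\xi|^2\le4\eta .
\]
If $J$ is a clique of size $j$, then $q(J)=j(2j-2k+1)$. If $J$ is not a clique, then $q(J)\le2(m-1)^2-2m^2\le-1$.

When there is no clique of size $k$, it follows that $q(J)\le-1$ for all nonempty $J$, so $S\subset B$. A clique $J$ of size $k$ gives $q(J)\ge1$, and hence $|G\xi|^2\ge1+m^{-10}$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{p:gap}.}
We follow the approach of \cite{BR,Brieden}, and use the following consequence of the PCP theorem \cite{ALMSS} and the parallel repetition theorem \cite{Raz}. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which this problem is NP-hard: given a list of constraints, each on two distinct variables with values in $\Sigma$, distinguish the case where all can be satisfied from the case where no assignment satisfies more than a fraction $\eta$ of them.

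Take $\eta=L^{-2}$. If the list has $N$ constraints, repeat each one $N$ times, so that there are $N^2$. Introduce a coordinate $\xi_\alpha$ for each constraint and each pair of values that it accepts. If the constraint is on the variables $i,j$ and the pair is $(s,s')$, we say that $\alpha$ \emph{uses} $(i,s)$ and $(j,s')$. Let $\pi_{i,s}(\xi)$ be the largest $|\xi_\alpha|$ among the $\alpha$ that use $(i,s)$, and $0$ if there are none. Put
\[
P'=\Big\{\xi:\ \sum_{s\in\Sigma}\pi_{i,s}(\xi)\le1\ \text{ for every variable } i\Big\}.
\]
This is a symmetric polytope with nonempty interior. If its dimension is $m$, each of its conditions is equivalent to at most $(2m)^{|\Sigma|}$ linear inequalities. This number is polynomial because $\Sigma$ is fixed.

A satisfying assignment gives a vector in $P'$ with exactly $N^2$ entries equal to $1$ and the others equal to $0$. Conversely, given $\xi\in P'$, assign the variables independently, so that $i$ takes the value $s$ with probability at least $\pi_{i,s}(\xi)$. Since $\xi_\alpha^2\le\pi_{i,s}(\xi)\pi_{j,s'}(\xi)$, the expected number of satisfied constraints is at least $|\xi|^2$. In the second case, therefore, $|\xi|\le N/L$ on $P'$. The polytope $P=(L/N)P'$ has the required properties. \qed

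\end{document}
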